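# Robust Reinforcement Learning with Entropy-Smooth Convex Utility: A Sharp KL-Penalty Threshold and Optimal Approximation Below It

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reinforcement learning (RL) with general utility seeks a policy whose occupancy measure has a small convex cost under the worst transition kernel. We determine how well this can be done efficiently for known tabular models, convex $s$-rectangular ambiguity sets, and utilities that are $L$-smooth relative to entropy. The adversary pays a price $\tau\ge0$ per unit of KL divergence from a nominal kernel, and $\tau=0$ is the usual formulation.

For $\tau\ge L$ we prove strong duality and compute a stationary policy that is $\epsilon$-optimal among all history-dependent policies. On polyhedral sets the running time is polynomial in the input size, the horizon and $L/\epsilon$, with no vertex enumeration. For $\tau<L$ the same algorithm has error at most $(L-\tau)r+\epsilon$, where $r$ is the KL radius of the ambiguity set.

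Both results are tight unless P = NP. For every finite, efficiently computable $\phi$-divergence utility, approximating the optimal value is NP-hard at every price below its smoothness constant. For maximum-entropy exploration with stationary policies, the coefficient of $r$ cannot be reduced, and the best approximation ratio is exactly $\min\{1,\tau\}$.

## 1 Introduction

Exploration and imitation are naturally expressed by convex functions of the occupancy measure [2, 3, 4, 5]. In a fixed environment these objectives can be optimized globally, because the achievable occupancy measures form a polytope. A linear cost can also be optimized globally against a rectangular set of environments, by robust dynamic programming [6, 7, 8].

Chen, Wen, Hu and Huang [1] combined the two settings into robust RL with general utility. Their first algorithm finds stationary points. Their second aims at global optimality, but each iteration visits every vertex of the ambiguity set, and there can be exponentially many. They ask whether problem structure can reduce this enumeration. Kitamura et al. [9] later proved NP-hardness when the utility is a maximum of linear costs. This leaves open the smooth and entropic utilities that motivate the framework.

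**Q:** *When can a globally optimal robust policy for such a utility be computed efficiently, and what is the best efficient guarantee otherwise?*

### 1.1 Our Contributions

We keep the ambiguity set of [1] and also allow a KL price $\tau\ge0$ on the adversary. We assume that the model is tabular and known, that the set is convex and $s$-rectangular, and that the utility is convex and $L$-smooth relative to entropy. The last condition covers every convex utility satisfying the smoothness assumption of [1]. It also covers entropy itself, whose gradient is unbounded.

**Global optimality for $\tau\ge L$ (Theorem 1).** There is no duality gap, and a stationary policy is optimal among all policies. We find an $\epsilon$-optimal one by solving $\widetilde{\mathcal O}(|\mathcal S||\mathcal A|(1+L^2/\epsilon^2))$ robust MDPs with linear costs. For fixed $\tau>L$ the dependence on $\epsilon$ improves to $\widetilde{\mathcal O}(1/\epsilon)$. These counts do not depend on the horizon, the initial distribution or the ambiguity set. The main tool is a rule for averaging policies that is valid under all kernels simultaneously (Proposition 3).

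**Optimal approximation for $\tau<L$ (Corollary 1 and Theorem 2).** The algorithm has error at most $(L-\tau)r+\epsilon$, where $r$ is the KL radius. For state-entropy exploration it also achieves ratio $\tau$. Unless P = NP, no polynomial-time algorithm that outputs stationary policies improves either constant, already for exploration with a fixed discount factor close to one. For the unpenalized problem of [1], the optimal guarantee over our class of utilities is therefore $Lr$, and stationary robust exploration has no constant-factor approximation.

**An exact threshold for each divergence (Theorem 3).** Each finite, efficiently computable $\phi$-divergence has its own constant $L_\phi$. The optimal value can be approximated efficiently when $\tau\ge L_\phi$. For every $\tau<L_\phi$, approximating it within some positive constant is NP-hard, whatever policy class is used.

### 1.2 Related Works

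**RL with General Utility.** Several non-robust methods solve a sequence of linear-cost MDPs and average the occupancy measures [2, 4]. That averaging is tied to one kernel. Approachability methods handle an adversary by changing the policy between episodes [10], whereas we output one stationary policy. Theorem 3 of [1] states a global rate with vertex enumeration. We do not use it: its proof builds a descent direction for one kernel at a time, while Proposition 7 of [1] needs a direction common to all kernels.

**Regularized Robust RL.** KL-penalized adversaries are standard [11], and with linear costs they admit dynamic programming and policy gradient methods [12]. The general idea that enough regularization restores tractability is known. In [9], uniqueness of the worst-case kernel gives an $\mathcal O(\epsilon^{-4})$ rate. In [13], zero-sum games are solved under assumed hidden convexity and concavity. Both works need an initial distribution with full support, and neither identifies a threshold or an optimal approximation guarantee. Exponentiated value functions are used in [14] to convexify linear-cost robust MDPs with a regularized agent.

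**Optimization and Hardness Tools.** Relative smoothness comes from [15, 16]. Our stepsize follows the packing algorithm of Garg and Könemann [17]. Our reductions start from Label Cover [18, 19, 20] and gap three-dimensional matching [21]. The second is related to the hardness of minimum entropy set cover [22].

## 2 Robust RL with General Utility and a KL Price

**Notations.** $\Delta^{\mathcal X}$ is the probability simplex on $\mathcal X$, and $e_i$ denotes a vertex of it. We write $H(x)=-\sum_ix_i\log x_i$ and $\mathrm{KL}(x\|G)=\sum_ix_i\log(x_i/G_i)$, where $G$ need not sum to one. Operations on vectors are entrywise, and $t_+=\max\{t,0\}$.

**The Problem.** Fix finite state and action spaces $\mathcal S,\mathcal A$ with $N=|\mathcal S||\mathcal A|\ge2$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. Let $\Pi$ be the set of stationary randomized policies and $\Pi_{\rm all}$ the set of history-dependent ones. A policy $\pi$ and a kernel $p$ with rows $p_{sa}\in\Delta^{\mathcal S}$ define

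$$\lambda_{\pi,p}(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi,p}(s_t=s,a_t=a).$$

The state marginal of a measure $\lambda$ is denoted by $d$. Every occupancy measure satisfies

$$d(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,a}\lambda(s,a)p_{sa}(s').\tag{1}$$

**Assumption 1.** The ambiguity set is $\Xi=\times_s\Xi_s$, with each $\Xi_s\subset(\Delta^{\mathcal S})^{\mathcal A}$ convex and compact. It contains a nominal kernel $\bar p$, and every $p\in\Xi$ vanishes wherever $\bar p$ does.

Define the deviation of a kernel and the *KL radius* of $\Xi$ by

$$R(\pi,p)=\frac{\gamma}{1-\gamma}\sum_{s,a}\lambda_{\pi,p}(s,a)\,\mathrm{KL}(p_{sa}\|\bar p_{sa}),\qquad r=\max_{\pi\in\Pi,\,p\in\Xi}R(\pi,p).$$

Thus $R$ is the KL divergence between the trajectory laws under $p$ and $\bar p$, when the trajectory is stopped with probability $1-\gamma$ before each transition. For a utility $f:\Delta^{\mathcal S\times\mathcal A}\to\mathbb R$ and a price $\tau\ge0$, the goal is to minimize

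$$\Gamma_\tau(\pi)=\sup_{p\in\Xi}\Phi_\tau(\pi,p),\qquad\Phi_\tau(\pi,p)=f(\lambda_{\pi,p})-\tau R(\pi,p).\tag{2}$$

The objective of [1] is $\Gamma_0$. Our benchmark is the value available to an agent who is told the kernel,

$$v_\tau=\sup_{p\in\Xi}\ \inf_{\pi\in\Pi_{\rm all}}\Phi_\tau(\pi,p)\ \le\ \inf_{\pi\in\Pi_{\rm all}}\Gamma_\tau(\pi).$$

**Assumption 2.** The utility $f$ is continuous and convex, and $f+LH$ is concave for a given $L>0$.

**Computational Model.** For statements about running time, the data are rational and each $\Xi_s$ is given by linear inequalities, possibly with auxiliary variables. This includes $L_1$ and $L_\infty$ balls. The utility can be evaluated to any number of bits in polynomial time. An algorithm with accuracy $\epsilon$ is *efficient* if its time is polynomial in the input length, $1/(1-\gamma)$ and $L/\epsilon$.

### 2.1 Examples

For a continuous, convex and non-affine $\phi:[0,\infty)\to\mathbb R$, let $L_\phi\in(0,\infty]$ be the least $L$ for which $Lt\log t-\phi(t)$ is convex, with $L_\phi=\infty$ if there is none. For twice differentiable $\phi$, this is $\sup_{t>0}t\phi''(t)$.

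**Proposition 1.** *Assumption 2 holds in the following cases.*

1. *Smooth utilities: $f$ is convex and has an $L$-Lipschitz gradient in the Euclidean norm.*
2. *Pure exploration: $f=-H(d)$ or $f=-H(\lambda)$, with $L=1$.*
3. *Imitation: $f=\sum_s\nu(s)\phi(d(s)/\nu(s))$ for a positive target $\nu\in\Delta^{\mathcal S}$, with $L=L_\phi$ if this is finite.*

For state-entropy exploration we use the maximization form

$$E_\tau(\pi)=-\Gamma_\tau(\pi)=\inf_{p\in\Xi}\big[H(d_{\pi,p})+\tau R(\pi,p)\big]\ge0.$$

### 2.2 Certificates for Linear Costs

Let $\tau>0$ and $c\in\mathbb R^{\mathcal S\times\mathcal A}$. Put $J_c(\pi,p)=\langle c,\lambda_{\pi,p}\rangle-\tau R(\pi,p)$ and

$$Q_{c,V,p}(s,a)=(1-\gamma)c(s,a)+\gamma\langle p_{sa},V\rangle-\gamma\tau\,\mathrm{KL}(p_{sa}\|\bar p_{sa}).$$

The robust Bellman operator

$$\mathcal TV(s)=\min_{\alpha\in\Delta^{\mathcal A}}\max_{p\in\Xi_s}\sum_a\alpha(a)Q_{c,V,p}(s,a)$$

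is a $\gamma$-contraction. Let $V^c$ be its fixed point, and let $\mathrm{val}(c)=\langle\rho,V^c\rangle$.

A *certificate* for $c$ is a triple $(\pi,q,V)$ such that $\pi\in\Pi$, $q$ is a kernel that is positive wherever $\bar p$ is, and

$$\sum_a\pi(a|s)\big[Q_{c,V,p}(s,a)+\gamma\tau\,\mathrm{KL}(p_{sa}\|q_{sa})\big]\le V(s)\qquad\text{for all }s\in\mathcal S,\ p\in\Xi.\tag{3}$$

The kernel $q$ need not belong to $\Xi$. The left side of (3) is linear in $p$, because the entropy terms cancel. We speak of a *$\delta$-certificate* if also $\langle\rho,V\rangle\le\mathrm{val}(c)+\delta$.

**Proposition 2.** *Under Assumption 1, the following hold for every $c$.*

1. *Some $p^c\in\Xi$ satisfies $J_c(\pi,p^c)\ge\mathrm{val}(c)$ for all $\pi\in\Pi_{\rm all}$.*
2. *A $\delta$-certificate exists for every $\delta>0$. In the computational model, one can be found in time polynomial in the input length, $1/(1-\gamma)$ and $\log(1/\delta)$.*

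**Remark:** If $\Xi$ restricts only the support, a $0$-certificate consists of $V^c$, its greedy policy, and $q_{sa}\propto\bar p_{sa}e^{V^c/\tau}$.

## 3 Global Convergence Above the Threshold

### 3.1 Averaging Policies under All Kernels

For one fixed kernel, averaging occupancy measures yields a stationary policy with the average performance. This policy has no such guarantee under other kernels. We obtain one by discounting each policy, state by state, according to its own value function.

**Proposition 3 (Robust Policy Averaging).** *Under Assumption 1, let $(\pi_k,q_k,V_k)$ be certificates for finitely many costs $c_k$. Let $\lambda_k=\lambda_{\pi_k,q_k}$ and $\eta_k>0$, and define*

$$\widehat\pi(a|s)\ \propto\ \sum_k\eta_k\,e^{-V_k(s)/\tau}\lambda_k(s,a),\qquad W=\sum_k\eta_k\,e^{-\langle\rho,V_k\rangle/\tau}.\tag{4}$$

*At states of zero total weight, $\widehat\pi$ is arbitrary. Then every positive vector $G\ge\sum_k\eta_k\lambda_ke^{-c_k/\tau}$ satisfies*

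$$\mathrm{KL}(\lambda_{\widehat\pi,p}\|G)\le R(\widehat\pi,p)-\log W\qquad\text{for all }p\in\Xi.\tag{5}$$

To use this inequality, define the potential

$$\Lambda(G)=\max_{x\in\Delta^{\mathcal S\times\mathcal A}}\big[f(x)-\tau\,\mathrm{KL}(x\|G)\big].\tag{6}$$

Substituting $x=\lambda_{\widehat\pi,p}$ and applying (5) gives

$$\Gamma_\tau(\widehat\pi)\le\Lambda(G)-\tau\log W.\tag{7}$$

**Technical Novelty.** Bound (7) replaces the maximization over kernels by a maximization over a simplex. Its objective is concave exactly when $f+\tau H$ is concave, which is where the threshold comes from. The weights in (4) are chosen so that the exponentiated Bellman inequalities telescope, even though each $\lambda_k$ is generated by a different kernel.

### 3.2 The Algorithm

**Algorithm 1: Multiplicative Weights with Robust Policy Averaging** (for $\tau>L$)

1. **Hyperparameters:** $K$, $\beta\in(0,1]$ and $\delta>0$.
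2. **Initialize:** $G_0(i)=\exp(-f(e_i)/\tau)$ for $i\in\mathcal S\times\mathcal A$.
3. **For** $k=0,\dots,K-1$:
   - Let $\mu_k$ be the maximizer in (6) for $G=G_k$, and set $c_k=\tau\log(\mu_k/G_k)$.
   - Compute a $\delta$-certificate $(\pi_k,q_k,V_k)$ for $c_k$, and set $\lambda_k=\lambda_{\pi_k,q_k}$.
   - Set $\eta_k=\beta/\|\lambda_k/\mu_k\|_\infty$ and $G_{k+1}=G_k(1+\eta_k\lambda_k/\mu_k)$.
4. **Output:** the policy $\widehat\pi$ in (4) and the estimate $\widehat v=\Lambda(G_K)-\tau\log W$.

**Theorem 1 (Global Convergence and Strong Duality).** *Suppose Assumptions 1 and 2 hold, and let $\epsilon>0$.*

1. *If $\tau>L$, put $\kappa=\tau/(\tau-L)$ and choose*
$$\delta=\frac\epsilon3,\qquad\beta=\min\Big\{1,\frac{\epsilon}{3L\kappa}\Big\},\qquad K=\Big\lceil\frac{2N}{\beta}\log\Big(N+\frac{3N\tau}{\epsilon}\Big)\Big\rceil.$$
*Then the output of Algorithm 1 satisfies*
$$v_\tau\le\Gamma_\tau(\widehat\pi)\le\widehat v\le v_\tau+\epsilon.\tag{8}$$

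2. *For every $\tau\ge L$, Algorithm 1 applied to a small perturbation of $f$ achieves (8) with*
$$K=\mathcal O\Big(N\Big(1+\frac{L^2\log N}{\epsilon^2}\Big)\log\Big(N+\frac{N\tau}{\epsilon}\Big)\Big).$$
*In the computational model, this procedure is efficient.*

3. *For every $\tau\ge L$, we have $\min_{\pi\in\Pi}\Gamma_\tau(\pi)=\inf_{\pi\in\Pi_{\rm all}}\Gamma_\tau(\pi)=v_\tau$.*

**Proof Sketch.** Convexity of $f$ makes $\Lambda(G_k)+\mathrm{val}(c_k)$ a lower bound on $v_\tau$. Smoothness shows that $e^{\Lambda(G_k)/\tau}$ grows by a factor of at most about $1+\eta_k$ per iteration. The stepsize forces some coordinate of $G_k$ to grow by $1+\beta$. Once the initial potential is negligible, the upper bound (7) meets the lower bounds.

Below the threshold, we run the algorithm at price $L$.

**Corollary 1.** *Under Assumptions 1 and 2 and the computational model, for every $\tau\ge0$ one can efficiently compute $\widehat\pi\in\Pi$ with*

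$$\Gamma_\tau(\widehat\pi)\le v_\tau+(L-\tau)_+\,r+\epsilon.$$

*For state-entropy exploration, this policy also satisfies*

$$E_\tau(\widehat\pi)\ge\min\{1,\tau\}\sup_{\pi\in\Pi_{\rm all}}E_\tau(\pi)-\epsilon.$$

**Remark:** Take $\tau=0$ and an $s$-rectangular $L_1$ ball of radius $\alpha$ around a kernel with entries at least $p_{\min}>0$, as in [1]. Bounding KL by $\chi^2$ gives $r\le\gamma\alpha^2/((1-\gamma)p_{\min})$. The global error is thus of second order in the radius.

## 4 Hardness Below the Threshold

### 4.1 Optimality of the Approximation

**Theorem 2 (Inapproximability of Robust Exploration).** *Fix $\tau\in[0,1)$, $\zeta\in(0,1-\tau)$ and constants $C,r_0>0$. There is a rational $\gamma<1$, depending only on $\zeta$, such that the following holds unless P = NP. No polynomial-time algorithm that outputs $\widehat\pi\in\Pi$ provides either of these guarantees on instances with discount factor $\gamma$:*

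1. *$E_\tau(\widehat\pi)\ge(\tau+\zeta)\max_{\pi\in\Pi}E_\tau(\pi)-C$ on all instances;*
2. *$E_\tau(\widehat\pi)\ge\max_{\pi\in\Pi}E_\tau(\pi)-(1-\tau-\zeta)r_0$ on all instances with $r\le r_0$.*

*This holds for $(s,a)$-rectangular sets in which each row is either fixed or free on its nominal support.*

**Remark:** Both bounds match Corollary 1. Multiplying the objective by $L$ shows that the coefficient $L-\tau$ is optimal over the class in Assumption 2. The lower bounds use the best stationary policy as the benchmark, while the algorithm competes with the stronger benchmark $v_\tau$.

**Technical Novelty.** A tight constant requires the adversary to destroy almost one unit of entropy for each unit of KL divergence. We let it pay $\log M$ once to select a target $z$ among $M$ states. The agent then plays a Label Cover game whose answers are mapped to terminal states by a random hash function, conditioned to send the agent's first answer to $z$. Consistent answers leave only fresh hash values available, which gives entropy close to $\log M$. An inconsistency lets the adversary steer to $z$ at negligible further cost.

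### 4.2 The Threshold for Each Divergence

**Theorem 3 (Dichotomy for Divergence Utilities).** *Fix a continuous, convex, non-affine and polynomial-time computable $\phi:[0,\infty)\to\mathbb R$, and fix rational $\gamma\in(0,1)$ and $\tau\ge0$. Consider (2) under Assumption 1 with $f=\sum_s\nu(s)\phi(d(s)/\nu(s))$, where the positive target $\nu$ is part of the input.*

1. *If $\tau\ge L_\phi$, an $\epsilon$-optimal policy and an $\epsilon$-approximation of the optimal value can be computed efficiently.*
2. *If $\tau<L_\phi$, there is $\epsilon_0>0$ such that approximating the optimal value within $\epsilon_0$ is NP-hard, even with a single action.*

| Divergence | $\phi(t)$ | Threshold $L_\phi$ |
|---|---|---|
| KL | $t\log t$ | $1$ |
| Twice Jensen–Shannon | $t\log t-(1+t)\log\frac{1+t}{2}$ | $1$ |
| Triangular | $(t-1)^2/(t+1)$ | $32/27$ |
| Pearson $\chi^2$ | $(t-1)^2$ | $\infty$ |
| Squared Hellinger | $(\sqrt t-1)^2$ | $\infty$ |
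| Total variation | $\lvert t-1\rvert/2$ | $\infty$ |

**Remark:** For the last three divergences, no fixed price removes the hardness. Part 2 also holds for $f=-H(d)$ and every $\tau<1$, even if $\Xi$ restricts only the support.

## 5 Conclusion

For known tabular models with convex $s$-rectangular ambiguity, smoothness relative to entropy gives a sharp threshold for robust RL with convex utility. A KL price $\tau\ge L$ makes global optimization efficient on polyhedral sets, without vertex enumeration. Below that price, $(L-\tau)r$ is the optimal worst-case error for efficient algorithms that output stationary policies, unless P = NP. It remains open whether history-dependent policies allow a better approximation below the threshold, and what the sample complexity is when the nominal kernel must be learned.

# Appendix

## A Supporting Lemmas

We repeatedly use the Gibbs variational formula. For a probability vector $q$ and $t>0$,

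$$\max_{x\in\Delta}\big[\langle x,y\rangle-t\,\mathrm{KL}(x\|q)\big]=t\log\langle q,e^{y/t}\rangle.\tag{9}$$

**Lemma 1.** *Let Assumption 2 hold, let $\tau>L$, and let $G>0$. The maximizer $\mu$ in (6) is unique and positive. With $c=\tau\log(\mu/G)$, every $x\in\Delta^{\mathcal S\times\mathcal A}$ satisfies*

$$f(x)-\tau\,\mathrm{KL}(x\|G)\le\Lambda(G)-(\tau-L)\,\mathrm{KL}(x\|\mu),\tag{10}$$

$$f(x)\ge\Lambda(G)+\langle c,x\rangle.\tag{11}$$

*Proof.* The objective in (6) is $g=u+(\tau-L)H$, where $u(x)=f(x)+LH(x)+\tau\langle x,\log G\rangle$ is continuous and concave. Hence the maximizer is unique. Suppose $\mu_i=0$. Moving a fraction $t$ toward $e_i$ lowers $u$ by at most $\mathcal O(t)$ and raises $H$ by at least $t\log(1/t)-\mathcal O(t)$. This contradicts optimality for small $t$, so $\mu>0$.

Put $\mu_t=\mu+t(x-\mu)$. For small $|t|$ this point lies in the simplex, and $\mathrm{KL}(\mu_t\|\mu)=\mathcal O(t^2)$.

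The function $w=g+(\tau-L)\mathrm{KL}(\cdot\|\mu)$ equals $u$ plus a linear function, so it is concave. For small $t>0$, optimality of $\mu$ gives

$$t\,[w(x)-w(\mu)]\le w(\mu_t)-w(\mu)\le\mathcal O(t^2).$$

Thus $w(x)\le w(\mu)$, which is (10).

The function $m(x)=f(x)-\langle c,x\rangle-\Lambda(G)$ is convex and equals $g(x)-\Lambda(G)+\tau\,\mathrm{KL}(x\|\mu)$. Therefore $m(\mu)=0$ and $m(\mu_{-t})\le\mathcal O(t^2)$. Since $\mu=(\mu_{-t}+tx)/(1+t)$, convexity gives $0\le m(\mu_{-t})+t\,m(x)$. Dividing by $t$ and letting $t\downarrow0$ proves (11). ∎

**Lemma 2.** *In the setting of Lemma 1, let $\kappa=\tau/(\tau-L)$ and let $y$ be a vector with $0\le y\le\beta$. Then*

$$e^{\Lambda(G(1+y))/\tau}\le e^{\Lambda(G)/\tau}\big(1+e^{(\kappa-1)\beta}\langle\mu,y\rangle\big).$$

*Proof.* By (10) and (9),

$$\Lambda(G(1+y))-\Lambda(G)\le\max_x\big[\tau\langle x,\log(1+y)\rangle-(\tau-L)\mathrm{KL}(x\|\mu)\big]=\frac\tau\kappa\log\langle\mu,(1+y)^\kappa\rangle.$$

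The mean value theorem gives $(1+y_i)^\kappa\le1+\kappa e^{(\kappa-1)\beta}y_i$. The claim follows from $(1+\kappa t)^{1/\kappa}\le1+t$ for $t\ge0$. ∎

## B Proof of Proposition 1

The function $-H$ is $1$-strongly convex on the simplex in the Euclidean norm. This proves part 1.

The conditional entropy $H(\lambda)-H(d)$ is concave in $\lambda$. This proves part 2 for $-H(d)$, and the case $-H(\lambda)$ is immediate.

For part 3, $f$ is convex because $\phi$ is. With $t_s=d(s)/\nu(s)$,

$$f(\lambda)+LH(\lambda)=\sum_s\nu(s)\big[\phi(t_s)-Lt_s\log t_s\big]-L\langle d,\log\nu\rangle+L\big[H(\lambda)-H(d)\big].$$

Each term is concave when $L=L_\phi$. ∎

## C Proof of Proposition 2

**Part 1.** The game defining $\mathcal TV^c(s)$ is linear in $\alpha$ and is continuous and concave in $p$. The minimax theorem and rectangularity give $p^c\in\Xi$ with $Q_{c,V^c,p^c}(s,a)\ge V^c(s)$ for all $s,a$. Multiply by $\lambda_{\pi,p^c}(s,a)$, sum, and use (1). The result is $(1-\gamma)J_c(\pi,p^c)\ge(1-\gamma)\langle\rho,V^c\rangle$.

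**Part 2.** Let $U_s(\alpha,q;V)$ be the maximum over $p\in\Xi_s$ of the left side of (3), with $\pi(\cdot|s)=\alpha$. Restrict all entries of $q$ to be at least $\iota/|\mathcal S|$, where $\iota\in(0,1)$.

For fixed $\alpha$, the expression in (3) is linear in $p$ and convex in $q$, so $\min_q$ and $\max_p$ commute. For a given $p$, the choice $q=(1-\iota)p+\iota/|\mathcal S|$ has $\mathrm{KL}(p_{sa}\|q_{sa})\le-\log(1-\iota)$. Hence

$$\mathcal TV(s)\le\min_{\alpha,q}U_s(\alpha,q;V)\le\mathcal TV(s)-\tau\log(1-\iota).\tag{12}$$

Change variables to $y(a,s')=\alpha(a)q_{sa}(s')$, which range over a polytope. The only nonlinear terms of $U_s$ are nonnegative multiples of $\alpha(a)\log(\alpha(a)/y(a,s'))$, where $\alpha(a)=\sum_{s'}y(a,s')$. These are convex, with partial derivatives of size $\mathcal O(|\mathcal S|/\iota)$. So $U_s$ is convex in $y$, and in the computational model it is evaluated by one linear program. The ellipsoid method [23] minimizes it in time polynomial in the input length and the number of accuracy bits.

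Put $\delta'=(1-\gamma)\delta/4$. By (12), with $\iota$ small enough, approximate value iteration produces $V'$ with $\|V'-V^c\|_\infty\le\delta'$ within the stated time. One further minimization at each state gives $(\pi,q)$ with

$$U_s(\pi(\cdot|s),q;V')\le\mathcal TV'(s)+\delta'\le V'(s)+3\delta'.$$

Then $V=V'+3\delta'/(1-\gamma)$ satisfies (3), and $\langle\rho,V\rangle\le\mathrm{val}(c)+\delta$. For existence under Assumption 1 alone, use the last step with $V'=V^c$. ∎

## D Proof of Proposition 3

Fix $p\in\Xi$ and an arbitrary cost $c$. Let $V$ solve the linear system

$$V(s)=\sum_a\widehat\pi(a|s)Q_{c,V,p}(s,a).$$

By (1), $\langle\rho,V\rangle=J_c(\widehat\pi,p)$. Let $d_k$ be the state marginal of $\lambda_k$, and define

$$A_k(s)=\sum_a\pi_k(a|s)Q_{c,V,p}(s,a),\qquad\omega_k(s)=\eta_kd_k(s)e^{-V_k(s)/\tau},\qquad z_k=e^{(V-V_k)/\tau}.$$

By (4), $V(s)$ is the average of the numbers $A_k(s)$ with weights $\omega_k(s)$. Jensen's inequality gives $\sum_k\omega_k(s)e^{V(s)/\tau}\le\sum_k\omega_k(s)e^{A_k(s)/\tau}$, which also holds if all weights vanish. Equivalently,

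$$\sum_k\eta_kd_k(s)z_k(s)\le\sum_k\eta_kd_k(s)\,e^{(A_k(s)-V_k(s))/\tau}.\tag{13}$$

Apply (3) for the $k$-th certificate, and then (9):

$$\begin{aligned}
A_k(s)-V_k(s)&\le\sum_a\pi_k(a|s)\Big[(1-\gamma)(c-c_k)(s,a)+\gamma\big(\langle p_{sa},V-V_k\rangle-\tau\,\mathrm{KL}(p_{sa}\|q_{k,sa})\big)\Big]\\
&\le\sum_a\pi_k(a|s)\Big[(1-\gamma)(c-c_k)(s,a)+\gamma\tau\log\langle q_{k,sa},z_k\rangle\Big].
\end{aligned}$$

The coefficients $(1-\gamma)\pi_k(a|s)$ and $\gamma\pi_k(a|s)$ sum to one. A second use of Jensen's inequality gives

$$e^{(A_k(s)-V_k(s))/\tau}\le\sum_a\pi_k(a|s)\Big[(1-\gamma)e^{(c-c_k)(s,a)/\tau}+\gamma\langle q_{k,sa},z_k\rangle\Big].$$

Insert this into (13) and sum over $s$. Equation (1) for $(\pi_k,q_k)$ implies

$$\gamma\sum_{s,a}\lambda_k(s,a)\langle q_{k,sa},z_k\rangle=\langle d_k,z_k\rangle-(1-\gamma)\langle\rho,z_k\rangle.$$

The terms $\langle d_k,z_k\rangle$ cancel, leaving

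$$\sum_k\eta_k\langle\rho,z_k\rangle\le\sum_k\eta_k\langle\lambda_k,e^{(c-c_k)/\tau}\rangle\le\langle G,e^{c/\tau}\rangle.$$

Since $\langle\rho,z_k\rangle\ge e^{\langle\rho,V-V_k\rangle/\tau}$, we obtain

$$W\,e^{J_c(\widehat\pi,p)/\tau}\le\langle G,e^{c/\tau}\rangle\qquad\text{for every }c.$$

Now take $c=\tau\log((\lambda_{\widehat\pi,p}+\iota)/G)$ with $\iota>0$. The right side equals $1+N\iota$, and $J_c(\widehat\pi,p)/\tau\ge\mathrm{KL}(\lambda_{\widehat\pi,p}\|G)-R(\widehat\pi,p)$. Letting $\iota\downarrow0$ proves (5). ∎

## E Proof of Theorem 1

### E.1 The Case $\tau>L$

Write $Z_k=e^{\Lambda(G_k)/\tau}$ and $C_\beta=e^{(\kappa-1)\beta}$. The update can be written as $G_{k+1}=G_k+\eta_k\lambda_ke^{-c_k/\tau}$. So Proposition 3 applies with $G=G_K$, and (7) gives $\Gamma_\tau(\widehat\pi)\le\widehat v$. The inequality $v_\tau\le\Gamma_\tau(\widehat\pi)$ is weak duality. It remains to bound $\widehat v$.

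By (11) and Proposition 2, $\Phi_\tau(\pi,p^{c_k})\ge\Lambda(G_k)+\mathrm{val}(c_k)$ for every policy $\pi$. Hence

$$\langle\rho,V_k\rangle\le v_\tau+\delta-\Lambda(G_k),\qquad\text{and so}\qquad W\ge e^{-(v_\tau+\delta)/\tau}\sum_k\eta_kZ_k.\tag{14}$$

Apply Lemma 2 with $y=\eta_k\lambda_k/\mu_k$, for which $\langle\mu_k,y\rangle=\eta_k$. This gives

$$Z_{k+1}-Z_k\le C_\beta\,\eta_kZ_k.\tag{15}$$

Summing (15), using (14), and noting that $\tau\log C_\beta=L\kappa\beta$, we get

$$\widehat v=\tau\log\frac{Z_K}{W}\le v_\tau+\delta+L\kappa\beta+\tau\log\frac{Z_K}{Z_K-Z_0},\tag{16}$$

provided $Z_K>Z_0$, which we verify next.

Let $\ell(x)=\sum_ix_if(e_i)$. Convexity gives $f\le\ell$, so $\Lambda(G_0)=\max_x[f(x)-\ell(x)+\tau H(x)]\le\tau\log N$. Thus $Z_0\le N$.

Taking $x=e_i$ in (6) gives $Z_K\ge G_K(i)/G_0(i)$ for every $i$. Each iteration multiplies some coordinate by $1+\beta$ and decreases none. Therefore

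$$Z_K\ge(1+\beta)^{K/N}\ge e^{\beta K/(2N)}\ge N(1+3\tau/\epsilon).$$

It follows that $Z_K/(Z_K-Z_0)\le1+\epsilon/(3\tau)$. Each of the three error terms in (16) is at most $\epsilon/3$, which proves part 1.

### E.2 The Case $\tau\ge L$

Concavity of $f+LH$ gives $\ell\le f+LH$, so $0\le\ell-f\le L\log N$. Put

$$\theta=\min\Big\{\frac12,\frac{\epsilon}{2L\log N}\Big\},\qquad f_\theta=(1-\theta)f+\theta\ell.$$

Then $f\le f_\theta\le f+\epsilon/2$. The utility $f_\theta$ satisfies Assumption 2 with constant $(1-\theta)L<\tau$, and its value of $\kappa$ is at most $1/\theta$. Part 1 for $f_\theta$, with accuracy $\epsilon/2$, gives (8) for $f$ with the stated $K$.

Letting $\epsilon\downarrow0$ proves part 3. The minimum over $\Pi$ is attained by continuity and compactness.

### E.3 Finite Precision

We run the algorithm on $f_\theta$, so $K$ and $\kappa$ are polynomially bounded, and we store the ratios $G_k/G_0$. Fix a tolerance $\sigma\in(0,1)$ and make three changes:

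- Replace $\mu_k$ by a rational probability vector within a factor $e^{\pm\sigma}$ of it in every entry.
- Round the resulting $c_k$ upward by at most $\tau\sigma$.
- Round $G_{k+1}$ upward by a factor of at most $1+\sigma\eta_k$.

The hypothesis of Proposition 3 still holds. In (14), $\delta$ becomes $\delta+2\tau\sigma$. In (15), $C_\beta$ becomes $C_\beta e^{3\sigma}$, because $\langle\mu_k,y\rangle\le e^\sigma\eta_k$ and $\eta_k\le1$. The total loss is at most $5\tau\sigma$.

Polynomially many bits suffice for these steps. Indeed, $Z_k\le N4^k$, and (10) at $x=e_i$ gives $\mu_k(i)\ge Z_k^{-\kappa}$. This also bounds $\eta_k$ from below. By (10) and Pinsker's inequality, solving the concave program (6) to polynomially many bits yields the required multiplicative accuracy. The ellipsoid method does so [23]. Proposition 2 supplies the certificates, and $\lambda_k$ is the solution of a linear system.

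Finally, the output policy must be rounded. Changing each of its rows by $\sigma'$ in $L_1$ changes every occupancy measure by at most $\sigma'/(1-\gamma)$. For fixed $p$, the penalty is linear in the occupancy measure, with polynomially bounded coefficients.

For the utility, let $\|x-y\|_1=2t$, and write $x=(1-t)z+tx'$ and $y=(1-t)z+ty'$ with $z,x',y'$ in the simplex. Convexity of $f$ and concavity of $f+LH$ give

$$f(x)-f(y)\le t(\max f-\min f)+L\,H(t,1-t).$$

So polynomially many output bits suffice as well. Reducing $\epsilon$ by a constant factor absorbs all of these losses. ∎

## F Proof of Corollary 1

For $\tau\ge L$, apply Theorem 1. For $\tau<L$, apply it at price $L$. Since $0\le R\le r$,

$$\Gamma_\tau(\widehat\pi)\le\Gamma_L(\widehat\pi)+(L-\tau)r\le v_L+\epsilon+(L-\tau)r\le v_\tau+\epsilon+(L-\tau)r.$$

For exploration with $\tau<1$, nonnegativity of entropy gives $H+\tau R\ge\tau(H+R)$. Hence

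$$E_\tau(\widehat\pi)\ge\tau E_1(\widehat\pi)\ge\tau\Big(\sup_{\Pi_{\rm all}}E_1-\epsilon\Big)\ge\tau\sup_{\Pi_{\rm all}}E_\tau-\epsilon.\qquad∎$$

## G Proof of Theorem 2

A Label Cover instance consists of a biregular bipartite graph on $\mathcal U\cup\mathcal V$, an alphabet $\Sigma$, and a map $g_{uv}:\Sigma\to\Sigma$ for each edge. Labels $\sigma$ at $u$ and $b$ at $v$ satisfy the edge if $g_{uv}(\sigma)=b$. For every $\delta>0$ there is a constant-size alphabet for which the following two cases are NP-hard to distinguish [18, 19, 20]:

- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most a $\delta$ fraction of the edges.

Choose a positive rational $\varepsilon\le\zeta/20$. Put $\delta=\varepsilon^2/2$, and fix a rational $\gamma<1$ with $\gamma^3\ge1-\varepsilon$.

### G.1 Construction

Let $X=(\mathcal U\times\Sigma)\cup\{*\}$. Choose a prime $M$ of polynomial size with $M\ge(8|X||\mathcal V|)^{1/\varepsilon}$, such that $m=\log M$ is also at least $\max\{r_0,C/\varepsilon\}$. Identify $X$ with a subset of the field $\mathbb F_M$. Let $\mathcal H$ be the set of all $M^2$ affine maps of this field. For a uniform $h\in\mathcal H$, the values at any two distinct points are independent and uniform.

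The action set is $\Sigma$. There are four layers of states.

- **Layer 0** is $\mathcal U$, and $\rho$ is uniform on it. From $u$, the adversary chooses any distribution over the states $(u,z)$, $z\in\mathbb F_M$.
- **Layer 1** is $\mathcal U\times\mathbb F_M$. Action $\sigma$ at $(u,z)$ leads to $(v,h)$, where $v$ is a uniform neighbor of $u$ and, independently, $h$ is uniform subject to $h(u,\sigma)=z$. These rows are fixed.
- **Layer 2** is $\mathcal V\times\mathcal H$. After action $b$ at $(v,h)$, the adversary chooses any distribution on $h(X_{v,b})$, where
$$X_{v,b}=\{*\}\cup\{(u,\sigma):u\text{ is adjacent to }v,\ g_{uv}(\sigma)\ne b\}.$$
- **Layer 3** is $\mathbb F_M$, and its states are absorbing.

Every free row has the uniform distribution as its nominal row. There are at most $M^3$ states, and

$$r\le\log M+\log|X|\le(1+\varepsilon)m.$$

Let $Y$ be the terminal state. Layer 3 has occupancy $\gamma^3$, so conditioning on the layer gives

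$$(1-\varepsilon)H(Y)\le H(d)\le\log4+3\varepsilon m+H(Y).\tag{17}$$

### G.2 Completeness

In the YES case, let the policy play a satisfying labeling $(\sigma_u,b_v)$, and fix any $p\in\Xi$. Condition on $u$, $z$ and $v$. The point $(u,\sigma_u)$ does not belong to $X_{v,b_v}$, so $h(x)$ is uniform for each $x\in X_{v,b_v}$.

Every terminal state therefore has probability at most $|X|/M$. Thus $H(Y)\ge(1-\varepsilon)m$, and (17) gives

$$\max_{\pi\in\Pi}E_\tau(\pi)\ge(1-2\varepsilon)m.\tag{18}$$

### G.3 Soundness

For $z\in\mathbb F_M$, define $p^z\in\Xi$ as follows. It sends $u$ to $(u,z)$. From layer 2 it moves to $z$ whenever this is allowed, and to $h(*)$ otherwise. For $\pi\in\Pi$, let

$$\mathrm{miss}(\pi)=\min_z\ \mathbb P_{\pi,p^z}(Y\ne z).$$

This number is computable in polynomial time. If it is at most $\varepsilon$, the corresponding kernel has $H(Y)\le\log2+\varepsilon m$. Since $\log8\le\varepsilon m$, (17) then gives $H(d)\le5\varepsilon m$. So on every instance,

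$$\mathrm{miss}(\pi)\le\varepsilon\quad\Longrightarrow\quad E_\tau(\pi)\le5\varepsilon m+\tau r\le(\tau+6\varepsilon)m.\tag{19}$$

We claim that in the NO case every $\pi\in\Pi$ has $\mathrm{miss}(\pi)\le\varepsilon$. Define

$$F(u,\sigma,h)=\mathbb E_{v\sim u}\ \pi\big(g_{uv}(\sigma)\mid v,h\big),\qquad F^*(u,h)=\max_\sigma F(u,\sigma,h),$$

$$T(u,h)=\sum_\sigma\pi\big(\sigma\mid u,h(u,\sigma)\big).$$

Under $p^z$, the target $z=h(u,\sigma)$ is missed only if the action at layer 2 equals $g_{uv}(\sigma)$. For fixed $(u,\sigma)$, drawing a uniform $z$ and then $h$ subject to $h(u,\sigma)=z$ produces a uniform $h$. Hence, with $u$, $z$ and $h$ uniform,

$$\mathbb E_z\,\mathbb P_{\pi,p^z}(Y\ne z)\le\mathbb E_{u,h}\sum_\sigma\pi\big(\sigma\mid u,h(u,\sigma)\big)F(u,\sigma,h)\le\mathbb E_{u,h}[TF^*].$$

For fixed $h$, the number $\mathbb E_uF^*(u,h)$ is the expected fraction of edges satisfied by a random labeling. That labeling draws the label of $v$ from $\pi(\cdot|v,h)$ and gives $u$ a maximizing $\sigma$. Soundness therefore gives $\mathbb E[(F^*)^2]\le\mathbb E[F^*]\le\delta$.

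For fixed $u$, the summands of $T$ are pairwise independent and lie in $[0,1]$. Their means add up to $\mathbb E_z\sum_\sigma\pi(\sigma|u,z)=1$. So $\mathrm{Var}(T)\le1$ and $\mathbb E[T^2]\le2$. By the Cauchy–Schwarz inequality,

$$\mathrm{miss}(\pi)\le\sqrt{2\delta}=\varepsilon.$$

### G.4 The Two Guarantees

Run the supposed algorithm, and answer YES exactly when $\mathrm{miss}(\widehat\pi)>\varepsilon$. By G.3, this is correct in the NO case.

In the YES case, guarantee 1 and (18) give

$$E_\tau(\widehat\pi)\ge(\tau+\zeta)(1-2\varepsilon)m-C\ge(\tau+\zeta-3\varepsilon)m>(\tau+6\varepsilon)m.$$

By (19), the answer is again correct.

For guarantee 2, choose a rational $w$ with $(1-\varepsilon)r_0\le w(1+\varepsilon)m\le r_0$. Then $w<1$. Multiply $\rho$ by $w$, and put the remaining mass on a new absorbing state. The radius is now at most $r_0$, and the value of each policy becomes $H(w,1-w)+wE_\tau(\pi)$. The gap between (18) and (19) becomes

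$$w(1-\tau-8\varepsilon)m\ge(1-\tau-10\varepsilon)r_0>(1-\tau-\zeta)r_0.$$

So the same test, applied to the output policy on the original four layers, decides Label Cover. ∎

## H Proof of Theorem 3

Part 1 follows from Proposition 1 and Theorem 1.

For part 2 we use the hardness of bounded three-dimensional matching with perfect completeness [21]. There are constants $B$ and $\alpha\in(0,1)$ with the following property. Given $n$ elements and a family of triples, with each element $j$ in $k_j\in\{1,\dots,B\}$ triples, it is NP-hard to distinguish these cases:

- YES: some $n/3$ triples partition the elements.
- NO: every family of disjoint triples has at most $(1-\alpha)n/3$ members.

There are at most $Bn/3$ triples in total.

### H.1 An Interval of Nonconcavity

Since $\tau<L_\phi$, the function $\psi(t)=\phi(t)-\tau t\log t$ is not concave on $(0,\infty)$. So it lies strictly below one of its chords at some point. Take the maximal open interval around that point on which this remains true. Its endpoints $0<t_0<t_1$ are such that

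$$\chi(y)=(1-y)\psi(t_0)+y\psi(t_1)-\psi\big(t_0+(t_1-t_0)y\big)$$

is positive on $(0,1)$. Let $2\omega>0$ be its minimum on $I=[\alpha/(2B),\,5/6]$. By continuity, we may move $t_0,t_1$ to nearby rationals and retain

$$\chi(0)=\chi(1)=0,\qquad\chi\ge\omega\ \text{ on }I,\qquad\chi\ge-\frac{\alpha\omega}{4B}\ \text{ on }[0,1].\tag{20}$$

All of these constants are independent of the matching instance.

### H.2 Construction

There is one action. The states are the elements, the triples and one extra state. The triples and the extra state are absorbing. Put

$$M_j=t_0k_j+t_1-t_0,\qquad w=\frac{1}{2Bn\max\{1,t_1\}}.$$

Set $\rho(j)=wM_j$, and give the remaining initial mass to the extra state. Set $\nu(z)=3\gamma w$ for each triple $z$, and spread the remaining target mass uniformly over the other states. Both remainders are at least $1/2$.

At element $j$, the adversary picks a distribution $(y_{jz})_{z\ni j}$. The transition probabilities are

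$$p(z|j)=\frac{m_{jz}}{M_j},\qquad m_{jz}=t_0+(t_1-t_0)y_{jz}.$$

The nominal row corresponds to uniform $y_j$ and is itself uniform. This defines a rectangular polyhedral set satisfying Assumption 1.

### H.3 The Gap

Put $\bar y_z=\frac13\sum_{j\in z}y_{jz}$ and $t_z=\frac13\sum_{j\in z}m_{jz}$. Then $d(z)/\nu(z)=t_z$ and $\sum_z\bar y_z=n/3$. The occupancies of all other states are independent of $y$, and

$$R=\gamma w\sum_{j}\sum_{z\ni j}m_{jz}\log m_{jz}+\text{const}.$$

Hence there are numbers $C_0,C_1$, independent of $y$ and computable to any desired precision, such that

$$\Phi_\tau=C_0+3\gamma w\sum_z\Big[\phi(t_z)-\frac\tau3\sum_{j\in z}m_{jz}\log m_{jz}\Big]\le C_0+3\gamma w\sum_z\psi(t_z)=C_1-3\gamma w\sum_z\chi(\bar y_z).\tag{21}$$

The inequality is Jensen's. It is an equality if $y_{jz}$ is constant over $j\in z$ for each triple $z$.

In the YES case, let each element choose its triple in the partition. Then (21) is an equality and every $\bar y_z$ is $0$ or $1$. The value is therefore at least $C_1$.

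In the NO case, fix any $y$. A triple with $\bar y_z>5/6$ has $y_{jz}>1/2$ for all three of its elements. Such triples are disjoint, so they contribute at most $(1-\alpha)n/3$ to $\sum_z\bar y_z$. Triples with $\bar y_z<\alpha/(2B)$ contribute at most $\alpha n/6$. Hence at least $\alpha n/6$ triples have $\bar y_z\in I$. By (20),

$$\sum_z\chi(\bar y_z)\ge\frac{\alpha\omega n}{6}-\frac{\alpha\omega}{4B}\cdot\frac{Bn}{3}=\frac{\alpha\omega n}{12}.$$

The value is thus at most $C_1-\gamma\alpha\omega\,wn/4$. Since $wn$ is a positive constant, part 2 follows with $\epsilon_0$ equal to one quarter of this gap.

Finally, let $\phi(t)=t\log t$ and $\tau<1$. Here we may take $t_0=0$ and $t_1=1$, so that $\Xi$ restricts only the support. In this construction, $\mathrm{KL}(d\|\nu)$ and $-H(d)$ differ by a quantity independent of $y$. This proves the claim about entropy in the remark after Theorem 3. ∎
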